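# The price of heavy-tailed noise in jump-robust covariance estimation with high-frequency financial data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to logarithmic factors, the minimax rates for integrated volatility and covariance when prices have jumps of activity $r\in[1,2)$ and the tails of the i.i.d. microstructure noise lie below a given envelope. The assets trade at independent Poisson times with a known common intensity $n$. The coefficients of the price are bounded, and its volatility and jump coefficients are $1/2$-Hölder in mean square. No moment of the noise is assumed. Heavy tails cost at most logarithms if $r=1$ or if the bulk scale of the noise is at least $n^{-1/2}$. Otherwise they can cost a power of $n$. For example, at $r=6/5$ the optimal rate for the covariance is $n^{-1/2}$ without noise, but $n^{-3/7}$ when a small fixed fraction of the prices is erroneous. For bulk scales up to $n^{-1/2}$, the rates are attained by multi-scale Huber-type estimators that know neither $r$ nor the envelope.

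**KEYWORDS** Heavy tails; Huber loss; infinite-variation jumps; asynchronous trading; minimax rate

## 1. Introduction

Integrated volatility and covariance are the basic measures of intraday risk, and they must be recovered from prices that are recorded with error and at different times. The two-scale and multi-scale estimators (Zhang, Mykland, and Aït-Sahalia 2005; Zhang 2006) and pre-averaging (Jacod et al. 2009) correct for the errors. Hayashi and Yoshida (2005) and Zhang (2011) deal with asynchronous trading.

The errors are often heavy-tailed, and Donker van Heel and Shephard (2026) report data in which their variance is probably infinite. Mykland and Zhang (2016) replace local averages by M-estimators. Fan and Kim (2018) use the loss of Huber (1964) to obtain sub-Gaussian deviations from four moments. Shin, Kim, and Fan (2023) allow fewer moments, with a lower bound for estimators built from pre-averaged products. Wang and Bai (2022) bring the Huber loss into the two-scale and multi-scale estimators. Their Remark 3.3 asserts that summable jumps leave the bounds unchanged, and their simulation study regards jumps as part of a larger noise.

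Jumps are usually removed by truncation (Mancini 2009). Koike (2016) does so under noise and asynchronous trading, with a central limit theorem for summable jumps and noise with eight moments. For jump activity $r>1$ and equidistant data without noise, Jacod and Reiss (2014) show that the minimax rate over Lévy processes is $(n\log n)^{-(2-r)/2}$. Papagiannouli (2020) proves the same for the covariance. Jacod and Todorov (2014) recover $n^{-1/2}$ when the small jumps are stable-like, and Bull (2014) treats infinite variation together with noise.

The treatment of jumps in Wang and Bai (2022) raises a question that these results leave open: can one be robust to heavy tails and to jumps together, at no more cost than to each separately? We answer it, up to logarithms, for Poisson trading times, i.i.d. noise and the coefficients of Assumption 3.1. The answer is yes for $r=1$ and for large noise, and no in general.

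The reason is as follows. A jump of size $u$ stands out only in a duration shorter than about $u^2$. Random trading supplies a few such durations, which makes it possible to beat the equidistant rate. Within a short duration, however, an outlier of size $u$ looks like a jump, and its reversal is hidden in the next, longer duration. The probability of such outliers therefore enters the minimax rate. For the covariance there is a second effect. Simultaneous outliers in both assets are much rarer than single ones, so it can be optimal to look for coinciding short durations.

Several ingredients are borrowed. The weights across time scales follow the idea of Zhang (2006). Learning the noise from close observations appears in Chang et al. (2018), and the selection rule is that of Goldenshluger and Nemirovski (1997). The lower bound trades Brownian variance for small jumps, as in Jacod and Reiss (2014), by moment matching (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2019).

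Section 2 describes the model. Sections 3 and 4 treat volatility and covariance under small noise. Section 5 covers large noise, gives the matching lower bound and works out examples. Proofs are in the appendices. The estimators are designed for their rates and discard many observations, and we make no claim about their finite-sample performance.

## 2. Model setup

The latent log prices $Z=(\tilde X,\tilde Y)$ follow, on $[0,1]$ and with respect to a filtration $(\mathcal F_t)$,

$$Z_t=Z_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta_s(z)\,\tilde{\mathfrak p}(ds,dz)+J_t. \tag{1}$$

Here $W$ is a Brownian motion, $\tilde{\mathfrak p}$ is a compensated Poisson measure with intensity $ds\,\lambda(dz)$, the coefficients are predictable, and $J$ is an adapted step process with jumps of arbitrary size. With $c=\sigma\sigma^\top$, the targets are

$$\Gamma^V=\int_0^1c^{11}_t\,dt,\qquad \Gamma^C=\int_0^1c^{12}_t\,dt .$$

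The trading times $(t^x_i)$ and $(t^y_i)$, called ticks, form two Poisson processes with known integer intensity $n$. We observe the ticks and

$$X(t_i^x)=\tilde X(t_i^x)+\epsilon^x_i,\qquad Y(t_i^y)=\tilde Y(t_i^y)+\epsilon^y_i. \tag{2}$$

Each error sequence is i.i.d., and the two laws may differ. The two tick processes, the two error sequences and $\mathcal F_1$ are mutually independent. We write $e^x=\epsilon^x_2-\epsilon^x_1$ and $e^y=\epsilon^y_2-\epsilon^y_1$. Both are symmetric.

Throughout, $m=\lceil\log n\rceil$. The notation $a\lesssim b$ **suppresses logarithms**. It means $a\le C'm^Cb$ for $n\ge n_0$, where $C$ is absolute and $C',n_0$ depend only on the constants $r,M$ of Assumption 3.1.

## 3. Robust multi-scale realized volatility

### 3.1. Review of the time-scale method

With constant variance $c$ and no drift or jumps, a return over a duration $s$ has mean square $2\operatorname{Var}(\epsilon)+cs$. The two-scale and multi-scale estimators recover $c$ as the slope of this line.

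If the square is replaced by a smooth, bounded, even loss $\rho$, the line becomes a curve that depends on the unknown laws of the noise and the jumps. Its slope at $s=0$ is still simple. For a Lévy price with Lévy measure $F$ it equals

$$c\cdot\tfrac12E\rho''(e^x)+\int\{E\rho(e^x+x)-E\rho(e^x)\}\,F(dx). \tag{3}$$

When $\rho$ is quadratic on $[-u,u]$ and flat beyond a multiple of $u$, the integral is $O(u^{2-r})$. We therefore estimate the slope and the factor $\frac12E\rho''(e^x)$, and divide.

### 3.2. The robust estimator

Let $\chi$ be the indicator of $[-3/2,3/2]$ convolved with $2m+4$ centred uniform densities of width $1/(2m+4)$. Then $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$, and $\|\chi^{(k)}\|_\infty\le(4m+8)^k$ for $k\le 2m+3$. Define a smoothed Huber score and a bounded loss by

$$g_u(x)=\int_0^x\chi(t/u)\,dt,\qquad \rho_u(x)=2\int_0^x\{2g_u(t)-g_{2u}(t)\}\,dt .$$

Thus $\rho_u(x)=x^2$ on $[-u,u]$, $\rho_u$ is constant for $|x|\ge4u$, and $|\rho_u''|\le2$.

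A threshold $u$ is paired with the time scale $h(u)=u^2/m^3$. Define $u_0$ by $h(u_0)=1/(4n)$, and let

$$\mathcal U=\{2^{-l}u_0:l=0,1,\dots\}\cap[1/n,\infty).$$

Put $\varphi_{u_0}=\rho_{u_0}$ and $f_{u_0}=g_{u_0}$. For the other $v\in\mathcal U$ put

$$\varphi_v=\rho_v-\rho_{2v},\qquad f_v=g_v-g_{2v}.$$

These differences vanish on $[-v,v]$. Summing over $v\in\mathcal U$ gives $\rho_u=\sum_{v\ge u}\varphi_v$ and $g_u=\sum_{v\ge u}f_v$.

For $i=0,1$, let $K_i$ be the polynomial of degree at most $m$ such that $\int_0^1K_iP=P^{(i)}(0)$ for every polynomial $P$ of degree at most $m$. Expansion in Legendre polynomials gives $\sup_{[0,1]}|K_i|=O(m^4)$. Set $K_{i,h}(s)=h^{-1-i}K_i(s/h)1\{s\le h\}$.

**Step 1.** Divide $[0,1]$ into $n$ equal cells. If a cell contains exactly two ticks of $X$, let $s$ be their distance and $D$ the observed return. On this event $s$ has the sub-probability density $p_1(s)=\exp(-1)\,n(1-ns)$. Put

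$$\alpha_v=\frac{K_{1,h(v)}(s)}{p_1(s)}\,\varphi_v(D),\qquad \beta_v=\frac{K_{0,h(v)}(s)}{2p_1(s)}\,\varphi_v''(D),$$

and put $\alpha_v=\beta_v=0$ in the other cells. Let $\hat A_1(u)$ and $\hat B_1(u)$ be the averages of $\sum_{v\ge u}\alpha_v$ and $\sum_{v\ge u}\beta_v$ over all $n$ cells.

**Step 2.** Define $N_k(u)=n(nu^2)^k$ and

$$s_k(u,x)=\frac1{\sqrt n}+\frac1{N_k(u)}+\sqrt{\frac{x_k}{N_k(u)}},\qquad x_1=x_2=x,\quad x_3=x^2. \tag{4}$$

Count the two-tick cells of $X$ with $s\le h(u)$ and $|D|>u/4$, and add the same count for $Y$. Let $\hat\pi(u)$ be one plus this total, divided by $N_1(u)$. Put $\hat s(u)=s_1(u,\hat\pi(u))$.

**Step 3.** Call $u\in\mathcal U$ admissible if $\hat B_1(u)\ge1/4$. For such $u$, let $I(u)$ be the closed interval with centre $\hat\Gamma(u)=\hat A_1(u)/\hat B_1(u)$ and radius $2L\hat s(u)$. Here $L=m^{C_1}$, with $C_1$ a sufficiently large absolute constant. Let $\hat u$ be the largest admissible level such that the intervals at all admissible $u\le\hat u$ have a common point. The estimator $\hat\Gamma^V$ is the midpoint of their intersection, or zero if no level is admissible.

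**Assumption 3.1:** *Let $1\le r<2$ and $M\ge5$.*

A1. *We have $|\delta|\le1$ and $|\mu_t|+|\sigma_t|^2+\int|\delta_t|^rd\lambda\le M$. The process counting the jumps of $J$ has intensity at most $M$. For $s<t$,*
$$E\big[|\sigma_t-\sigma_s|^2+\|\delta_t-\delta_s\|^2_{L^2(\lambda)}+\|\delta_t-\delta_s\|^2_{L^r(\lambda)}\,\big|\,\mathcal F_s\big]\le M(t-s).$$

A2. *Both error laws satisfy $P(|\epsilon|>u)\le\pi(u)$ for all $u>0$. The envelope $\pi$ is nonincreasing and has a bulk scale $\eta\in[0,1]$, meaning that $\pi(u)=1$ for $u<\eta$ and $\pi(u)\le1/8$ for $u\ge\eta$.*

**Remark 3.1:** A1 allows leverage and asymmetric jumps, and does not require stable-like jumps. The envelope in A2 may depend on $n$ and need not tend to zero at infinity.

For $\eta\le n^{-1/2}$, define

$$R_k=\inf_{\eta\le u\le n^{-1/2},\ u>0}\big\{u^{2-r}+s_k(u,\pi(u))\big\},\qquad k=1,2,3. \tag{5}$$

The choice $u=n^{-1/2}$ shows that $R_k\le4n^{-(2-r)/2}$.

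**Theorem 3.1:** *Assume (1), (2), A1 and A2 with $\eta\le n^{-1/2}$. There is an absolute constant $C$ such that, for $n\ge n_0(r,M)$,*
$$P\big\{|\hat\Gamma^V-\Gamma^V|>(\log n)^CR_1\big\}\le n^{-\log n}.$$

## 4. Robust realized covariance estimation

### 4.1. Nested time points

We do not synchronize the data. Call a cell nested if it contains exactly four ticks, in the order $Y,X,X,Y$. Let $d,s,d'$ be the three successive spacings, $D$ the inner return of $X$, and $D'$ the outer return of $Y$. On this event the spacings have the sub-probability density

$$p_2=\exp(-2)\,n^3\{1-n(d+s+d')\}.$$

For $v\le v'$ in $\mathcal U$, write $h=h(v)$ and $h'=h(v')$, and put

$$\alpha_{v,v'}=\frac{K_{0,h'}(d)K_{1,h}(s)K_{0,h'}(d')}{p_2}\,f_v(D)f_{v'}(D'),$$

$$\beta_{v,v'}=\frac{K_{0,h'}(d)K_{0,h}(s)K_{0,h'}(d')}{p_2}\,f_v'(D)f_{v'}'(D').$$

Both are zero in cells that are not nested. For $v>v'$ we use the order $X,Y,Y,X$ and exchange the roles of the assets, so that the first index always refers to $X$.

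### 4.2. The robust covariance estimator

Let $\hat A_2(u)$ and $\hat A_3(u)$ be the averages over all cells of

$$\sum_{v\ge u}\alpha_{v,u_0}\qquad\text{and}\qquad\alpha_{u_0,u_0}-\sum_{u\le v,v'<u_0}\alpha_{v,v'},$$

respectively. Define $\hat B_2(u)$ and $\hat B_3(u)$ in the same way from $\beta$. The first construction removes co-jumps seen in short durations of one asset. The second removes those seen in short durations of both.

At each $u$, choose the $k\in\{2,3\}$ that minimizes $s_k(u,\hat\pi(u))$, and call the minimum $\hat s(u)$. Step 3, applied with the chosen $\hat A_k(u)$ and $\hat B_k(u)$, defines $\hat\Gamma^C$.

**Theorem 4.1:** *Assume (1), (2), A1 and A2 with $\eta\le n^{-1/2}$. There is an absolute constant $C$ such that, for $n\ge n_0(r,M)$,*
$$P\big\{|\hat\Gamma^C-\Gamma^C|>(\log n)^C\min(R_2,R_3)\big\}\le n^{-\log n}.$$

**Remark 4.1:** Neither estimator uses $r$, $M$ or $\pi$. By a union bound, the theorems hold simultaneously for polynomially many assets, provided that each pair satisfies the assumptions.

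## 5. Optimality of the robust estimators

### 5.1. Large noise

Suppose that $n^{-1/2}<\eta\le1$ and that $\eta$ is known. We combine local M-estimation, as in Mykland and Zhang (2016), with two time scales.

Put $h=m^2\eta/\sqrt n$ and $u=m^2\sqrt h$. Form $\lfloor1/(3h)\rfloor$ consecutive disjoint triples of windows of length $h$. In each window take the smallest Huber location estimate of the observed prices, with threshold $4\eta$. If $\theta_1,\theta_2,\theta_3$ are the estimates for $X$ in a triple, put

$$U=\{\rho_u(\theta_3-\theta_1)-\rho_u(\theta_2-\theta_1)\}/h .$$

Put $U=0$ if a window of the triple has no tick of one of the assets. Let $\hat\Gamma^V$ be the average of $U$ over the triples. Define $\hat\Gamma^C$ by polarization, applying the same formula to the sum and the difference of the location estimates of the two assets.

**Theorem 5.1:** *Assume (1), (2), A1 and A2 with $n^{-1/2}<\eta\le1$. There is an absolute constant $C$ such that, for either target and $n\ge n_0(r,M)$,*
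$$P\big\{|\hat\Gamma-\Gamma|>(\log n)^C(\eta^2/n)^{(2-r)/4}\big\}\le n^{-\log n}.$$

### 5.2. The lower bound

For $\eta\le n^{-1/2}$, let $R=R_1$ if the target is $\Gamma^V$, and $R=\min(R_2,R_3)$ if it is $\Gamma^C$. For $\eta>n^{-1/2}$, let $R=(\eta^2/n)^{(2-r)/4}$ for both.

**Theorem 5.2:** *There is an absolute constant $C$ such that, for either target, every $n\ge n_0(r,M)$ and every envelope as in A2,*
$$\inf_{\tilde\Gamma}\ \sup\ P\big\{|\tilde\Gamma-\Gamma|\ge(\log n)^{-C}R\big\}\ge\frac14 .$$
*The infimum is over all estimators, and the supremum is over the models (1)–(2) that satisfy A1 and A2. The bound already holds for Lévy prices with symmetric jumps and one known noise law, which may depend on $n$.*

Hence $R$ is the minimax rate, up to logarithms, for every envelope.

### 5.3. Examples

*Gross errors.* Suppose that each price is erroneous with probability at most $\gamma\le1/8$, and that the law of an error is unrestricted. Then $\eta=0$ and $\pi\equiv\gamma$. With $\gamma_1=\gamma_2=\gamma$ and $\gamma_3=\gamma^2$, balancing the terms of (5) gives

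$$R_k\asymp n^{-1/2}+n^{-\frac{(k+1)(2-r)}{2k+2-r}}+\Big(\frac{\gamma_k}{n^{k+1}}\Big)^{\frac{2-r}{2k+4-2r}}.$$

For $\gamma=0$, the rate is $n^{-1/2}$ up to $r=4/3$ for volatility and up to $r=6/5$ for covariance. For $r=1$, it is $n^{-1/2}$ for every $\gamma\le1/8$. For fixed $\gamma>0$ and $r>1$, the rates are $n^{-(2-r)/(3-r)}$ and $n^{-3(2-r)/(8-2r)}$, and both are slower than $n^{-1/2}$.

*Finite moments.* Suppose that $E|\epsilon|^p\le\varpi^p$ for a fixed $p>0$, and that $\eta=8^{1/p}\varpi\le n^{-1/2}$. Take $\pi(u)=(\varpi/u)^p$ for $u\ge\eta$. For large $n$ the noise laws in the proof of Theorem 5.2 satisfy the moment bound, so the rates are also minimax over this smaller class. With $p_1=p_2=p$ and $p_3=2p$,

$$R_k\asymp n^{-1/2}+\varpi^{2-r}+n^{-\frac{(k+1)(2-r)}{2k+2-r}}+\Big(\frac{\varpi^{p_k}}{n^{k+1}}\Big)^{\frac{2-r}{2k+4+p_k-2r}}.$$

At $r=4/3$ and $\varpi=n^{-3/4}$, the volatility rate is $n^{-(3p+8)/(6p+20)}$, whereas noise bounded by $\varpi$ allows $n^{-1/2}$. Thus no finite number of moments is always as good as boundedness.

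**Table 1.** Minimax rates at $r=6/5$, up to logarithms.

| Noise | Volatility | Covariance |
|---|---|---|
| None, or bounded by $n^{-5/8}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Gross errors, $\gamma=n^{-1/4}$ | $n^{-1/2}$ | $n^{-8/17}$ |
| $(E\epsilon^4)^{1/4}\le n^{-5/8}$ | $n^{-9/19}$ | $n^{-6/13}$ |
| Gross errors, fixed $\gamma\in(0,1/8]$ | $n^{-4/9}$ | $n^{-3/7}$ |

The covariance rate is $R_3$ in the two middle rows and $R_2$ in the others, so both constructions of Section 4.2 are needed. The equidistant rate without noise is $n^{-2/5}$.

## Appendices

We begin with Theorem 4.1, because its proof contains most of the proof of Theorem 3.1. Two standard tools are used.

The first is a consequence of the inequality of Freedman (1975). If $N$ martingale differences are bounded by $a$ and have conditional variances at most $V$, then their average is $\lesssim\sqrt{V/N}+a/N$ in absolute value, except with probability $2\exp(-2m^2)$. We apply it $\lesssim1$ times, so the exceptional events have total probability below $n^{-\log n}$.

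The second is the Mecke formula (Last and Penrose 2018, Theorem 4.1). For a Poisson process $\Pi$ with intensity $\mathfrak m$, it states that $E\sum_{x\in\Pi}f(x,\Pi)=\int Ef(x,\Pi\cup\{x\})\,\mathfrak m(dx)$.

### Appendix 1. Proof of Theorem 4.1

Fix a cell with left endpoint $t_j$. Within the cell, expectations are conditional on $\mathcal F_{t_j}$ and on the earlier ticks and errors. Let $\bar Z$ be the Lévy process obtained from (1) by dropping $\mu$ and $J$ and freezing $\sigma,\delta$ at $t_j$. Denote its generator by $\mathcal L$ and its Lévy measure by $F$. Let $\bar D,\bar D'$ be its returns, with the same ticks and errors. Put

$$\bar\pi(v)=P(|e^x|>v/2)+P(|e^y|>v/2).$$

Let $q(v)=\bar\pi(v)+v^{2-r}$ for $v<u_0$, and $q(u_0)=1$.

Consider a fixed interval in the cell, of length at most $h=h(v)$. By the Burkholder–Davis–Gundy inequality, its compensated jump integral has $r$th moment $O(h)$. Its Brownian integral exceeds a fixed multiple of $v$ with probability $O(\exp(-c_0m^3))$ for some $c_0>0$, and $J$ jumps with probability $O(h)$. Hence

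$$P(|\Delta Z|>v/8)\lesssim v^{2-r}. \tag{6}$$

By A1, the increment of $Z-J-\bar Z$ has second moment $O(h/n)$. So, for any function $G$ with $|G'|\lesssim1$ and $|G|\lesssim v$,

$$\|G(D)-G(\bar D)\|_2\lesssim vn^{-1/2}. \tag{7}$$

Now fix levels $u\le v\le v'$, and write $f=f_v$ and $g=f_{v'}$. The case $v>v'$ is symmetric. The functions $\bar f=Ef(\cdot+e^x)$ and $\bar g=Eg(\cdot+e^y)$ are odd.

**Step 1: extrapolation.** Given the ticks,

$$Ef(\bar D)g(\bar D')=\big(P_sP^y_{d+d'}(\bar f\otimes\bar g)\big)(0),$$

where $P$ is the semigroup of $\bar Z$ and $P^y$ is that of its second coordinate. Each generator is a sum of second derivatives convolved with measures of total variation $O(M)$.

Regard the expression as a function of $(s/h,d/h',d'/h')\in[0,1]^3$. Each derivative costs a factor $O(hm^2/v^2)$ or $O(h'm^2/v'^2)$, and both are $O(1/m)$. The Taylor polynomial of degree $m$ at zero therefore has remainder $\lesssim (C'/m)^{m+1}\lesssim n^{-10}$. The same holds for $Ef'(\bar D)g'(\bar D')$.

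Integration over the ticks cancels $p_2$, and the kernels act exactly on the polynomial. Up to errors $\lesssim n^{-1}$, the frozen versions of $\alpha_{v,v'}$ and $\beta_{v,v'}$ thus have the means

$$\mathcal L(\bar f\otimes\bar g)(0)=c^{12}_{t_j}\bar f'(0)\bar g'(0)+\int\bar f(x)\bar g(y)\,F(dx,dy)\qquad\text{and}\qquad\bar f'(0)\bar g'(0). \tag{8}$$

**Step 2: the error from freezing.** The kernel in $\beta_{v,v'}$ has absolute integral $\lesssim1$. Applying (7) to $vf'$ and $v'g'$ shows that freezing changes its mean by $\lesssim n^{-1/2}$.

The kernel in $\alpha_{v,v'}$ has absolute integral $\lesssim1/h$, so more care is needed. Fix the ticks. By (6), (7) and $v'\lesssim n^{-1/2}$,

$$h^{-1}E|f(D)|\,|g(D')-g(\bar D')|\lesssim h^{-1}v\sqrt{q(v)}\,v'n^{-1/2}\lesssim\sqrt{q(v)/N_1(v)} .$$

It remains to bound $h^{-1}E\{f(D)-f(\bar D)\}g(\bar D')$. Let $[t,t+s]$ be the inner interval, and let $\Delta$ be the increment of the second coordinate of $\bar Z$ over it. Replacing $g(\bar D')$ by $g(\bar D'-\Delta)$ costs $\lesssim h^{-1}vn^{-1/2}\sqrt h\lesssim n^{-1/2}$.

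After integrating out the errors of $Y$ and the increments after $t+s$, the new factor is $\mathcal F_t$-measurable and bounded by a multiple of $v'$. What is left is therefore

$$\lesssim(v'/h)\,E\big|E[f(D)-f(\bar D)\mid\mathcal F_t]\big|. \tag{9}$$

Let $D^\circ$ be the return with coefficients frozen at $t$ instead of $t_j$. By A1, $E|f(D)-f(D^\circ)|\lesssim h$.

To compare $D^\circ$ with $\bar D$, condition on $\mathcal F_t$ and put $\vartheta=|\sigma_t-\sigma_{t_j}|+\|\delta_t-\delta_{t_j}\|_{L^r(\lambda)}$. Let $f^\circ$ and $f^*$ be the convolutions of $f$ with the law of the noise plus the Gaussian part of $D^\circ$ and $\bar D$, respectively. Both functions are odd. Both $G=f^\circ$ and $G=(f^\circ-f^*)/\vartheta$ satisfy

$$G(0)=0,\qquad |G'|\lesssim1,\qquad |G''|\lesssim1/v.$$

For such a function, $|G'(x)-G'(0)|\lesssim(|x|/v)^{r-1}$. For centred variables $V,V'$, Hölder's inequality then gives

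$$|EG(V)-EG(V')|\lesssim v^{1-r}\|V-V'\|_r(\|V\|_r+\|V'\|_r)^{r-1}.$$

The jump parts $V^\circ,\bar V$ of the two returns have $L^r$ norms $\lesssim h^{1/r}$, and $\|V^\circ-\bar V\|_r\lesssim h^{1/r}\vartheta$. Use the first $G$ with $(V^\circ,\bar V)$ and the second with $(\bar V,0)$. This yields

$$\big|E[f(D^\circ)-f(\bar D)\mid\mathcal F_t]\big|\lesssim\vartheta hv^{1-r}.$$

Since $E\vartheta\lesssim n^{-1/2}$, the quantity (9) is $\lesssim n^{-1/2}+v^{1-r}/n$. Also $v^{1-r}/n\le u^{2-r}$, because $v\ge u\ge1/n$. The total error from freezing is thus

$$\lesssim n^{-1/2}+u^{2-r}+\sqrt{q(v)/N_1(v)}. \tag{10}$$

**Step 3: concentration.** We have $|\alpha_{v,v'}|+|\beta_{v,v'}|\lesssim(nvv')^{-3}$. Both vanish unless the cell is nested with $s\le h$ and $d,d'\le h'$, an event of probability $\lesssim n^3v^2v'^4$.

By (6) and the independence of $e^x$ and $e^y$, given such ticks they are nonzero with probability $\lesssim Q$, where

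$$Q=q(v)\quad\text{if }v'=u_0,\qquad Q=\bar\pi(u)^2+v'^{\,2-r}\quad\text{if }v'<u_0 .$$

By Freedman's inequality, their averages differ from the averages of their conditional means by

$$\lesssim\sqrt{\frac{Q}{n^4v^4v'^2}}+\frac1{n^4v^3v'^3}. \tag{11}$$

Put $E_k(u)=u^{2-r}+s_k(u,\bar\pi(u))$. For $v=v'=u_0$, both (10) and (11) are $\lesssim n^{-1/2}+u^{2-r}$. For the other pairs, the bounds only increase when each level below $u_0$ is replaced by $u$. Since $nu^2\lesssim1$,

$$\sqrt{\frac{u^{2-r}}{N_k}}\le u^{2-r}+\frac1{N_k},\qquad \frac1{N_1}\lesssim\frac1{N_k},\qquad\frac{\bar\pi}{N_1}\lesssim\frac1n+\frac{\bar\pi^2}{N_3},$$

all evaluated at $u$. Hence (10) and (11) are $\lesssim E_k(u)$ for every pair that occurs in $\hat A_k(u)$.

**Step 4: summation.** There are $\lesssim1$ pairs. Their functions $f\otimes g$ add up to

$$\Psi_2=g_u\otimes g_{u_0},\qquad\Psi_3=g_u\otimes g_{u_0}+(g_{u_0}-g_u)\otimes g_u .$$

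Let $B_k(u)=E\,\partial_x\partial_y\Psi_k(e^x,e^y)$. After convolution with the noise, $g_u$ is bounded by $\min(|x|,2u)$, and the other factors by the absolute value of their argument. The summed jump integral in (8) is therefore $\lesssim u^{2-r}\int|z|^rF(dz)\lesssim u^{2-r}$.

By A1 and Freedman's inequality, $|n^{-1}\sum_jc^{12}_{t_j}-\Gamma^C|\lesssim n^{-1/2}$. Simultaneously for all $u\in\mathcal U$ and $k=2,3$, we obtain

$$|\hat A_k(u)-\Gamma^CB_k(u)|+|\hat B_k(u)-B_k(u)|\lesssim E_k(u). \tag{12}$$

If $u\ge2\eta$, each of $|e^x|,|e^y|$ exceeds $u$ with probability at most $1/4$. As $g'_{u_0}\ge g_u'\ge0$, this gives $B_k(u)\ge9/16$.

**Step 5: the estimated tail.** Over a duration of at most $h(u)$, Chebyshev's inequality and the bound on the intensity of $J$ give $P(|\Delta Z|>u/4)\le1/2$. A cell therefore contributes to the count in $\hat\pi(u)$ with conditional probability $\gtrsim nu^2\bar\pi(u)$. By (6), this probability is also $\lesssim nu^2\{\pi(u/16)+u^{2-r}\}$. The multiplicative Chernoff bounds, which hold under such conditional bounds, give

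$$\bar\pi(u)\lesssim\hat\pi(u)\lesssim\pi(u/16)+u^{2-r}+1/N_1(u), \tag{13}$$

except with probability $O(\exp(-2m^2))$. Since $|\Gamma^C|\le M$, (12) and (13) imply, for large $C_1$ and $n$,

$$|\hat\Gamma(u)-\Gamma^C|\le L\{u^{2-r}+\hat s(u)\}\quad\text{for every admissible }u. \tag{14}$$

**Step 6: selection.** Let $u$ be admissible. If $u\le\hat u$, then $\hat\Gamma^C\in I(u)$, and the error is at most $L\{u^{2-r}+3\hat s(u)\}$.

If $u>\hat u$, let $u^+\le u$ be the next admissible level above $\hat u$. A finite family of intervals with empty intersection contains a disjoint pair. So $I(u^+)$ is disjoint from $I(u')$ for some admissible $u'\le\hat u$. By (14),

$$2L\{\hat s(u')+\hat s(u^+)\}<L\{2u^{2-r}+\hat s(u')+\hat s(u^+)\}.$$

Thus $\hat s(u')\le2u^{2-r}$, and the first case applies at $u'$. In both cases,

$$|\hat\Gamma^C-\Gamma^C|\le7L\{u^{2-r}+\hat s(u)\}. \tag{15}$$

Finally, let $R=\min(R_2,R_3)$, and choose $u_*$ attaining the corresponding infimum in (5) within a factor of two. For large $n$ we have $u_*\ge1/n$, since otherwise $1/N_k(u_*)\ge1$. Take $u\in\mathcal U\cap[16u_*,32u_*]$. By (13) and the inequalities in Step 3, $u^{2-r}+\hat s(u)\lesssim R$.

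Since $u\ge2\eta$ and $R\le4n^{-(2-r)/2}$, (12) shows that this level is admissible. The theorem follows from (15). ∎

### Appendix 2. Proof of Theorem 3.1

Let $\bar\varphi_v=E\varphi_v(\cdot+e^x)$. As in Step 1 above, the frozen versions of $\alpha_v$ and $\beta_v$ have means $\mathcal L\bar\varphi_v(0)$ and $\bar\varphi_v''(0)/2$, up to errors $\lesssim n^{-1}$. Applying (7) to $\varphi_v/v$ and $v\varphi_v''$ shows that freezing changes each mean by $\lesssim n^{-1/2}$.

We have $|\alpha_v|+|\beta_v|\lesssim1/(nv^2)$, and these variables are nonzero with probability $\lesssim nv^2q(v)$. Their averages therefore fluctuate by

$$\lesssim\sqrt{q(v)/N_1(v)}+1/N_1(v)\lesssim E_1(u),\qquad v\ge u.$$

The means $\mathcal L\bar\varphi_v(0)$ add up to (3) with $\rho=\rho_u$. By the symmetry of $e^x$, the integrand there is $O(\min(x^2,u^2))$, so the integral is $O(u^{2-r})$. Hence (12) holds with $k=1$, the target $\Gamma^V$, and $B_1(u)=\frac12E\rho_u''(e^x)$.

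For $u\ge2\eta$ we have $B_1(u)\ge3/4-1/4=1/2$. Steps 5 and 6 now apply with $R=R_1$. ∎

### Appendix 3. Proof of Theorem 5.1

Let $\psi$ clip its argument at $\pm4\eta$. By A2, the function $\theta\mapsto E\psi(\epsilon-\theta)$ has a zero $\theta_0\in[-2\eta,2\eta]$, and its slope is at most $-7/8$ on $[-3\eta,3\eta]$. By Hoeffding's inequality, the Huber estimate from $N$ errors differs from $\theta_0$ by more than $t\le\eta$ with probability at most $2\exp(-c_0Nt^2/\eta^2)$.

A window contains at least $nh/2\ge m^2/2$ ticks of each asset, except with probability $O(\exp(-c_0m^2))$. Taking $t=\min(\eta,u/16)$ shows that the estimate from the errors alone is within $u/16$ of $\theta_0$, except with a probability of the same form.

The Huber estimate is monotone in the data and translation equivariant, so it is 1-Lipschitz in the maximum norm. Freeze the coefficients at the start of a triple. By Doob's inequality, this changes the path of $Z-J$ over the triple by $O(h)$ in expected maximum norm. The process $J$ jumps with probability $O(h)$. Since $|\rho_u'|=O(u)$ and $|\rho_u|=O(u^2)$, the mean of $U$ changes by $O(u)$.

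In the frozen model, condition on the windows being nonempty and put $e=\theta_2-\theta_1$. By independent increments, $\theta_3-\theta_1$ has the law of $e+V_h$, where $V$ is an independent copy of the frozen price started at zero. Therefore

$$EU=h^{-1}\int_0^hE\,\mathcal L\rho_u(e+V_s)\,ds .$$

The jump integrand of $\mathcal L\rho_u$ is $O(\min(z^2,u|z|))$, so $\mathcal L\rho_u=c^{11}\rho_u''/2+O(u^{2-r})$ uniformly. The first paragraph and the maximal version of (6) give $P(|e+V_s|>u)\lesssim u^{2-r}$. Hence $|EU-c^{11}|\lesssim u^{2-r}$.

Since $|U|\lesssim1$, Freedman's inequality and A1 bound the remaining error by $\lesssim\sqrt h$. The total is $\lesssim u^{2-r}\lesssim(\eta^2/n)^{(2-r)/4}$. The argument applies unchanged to the sum and the difference of the two assets. ∎

### Appendix 4. Proof of Theorem 5.2

**Step 1: the hypotheses.** Let $y_0,\dots,y_m$ be the extremal points of the Chebyshev polynomial of degree $m$ on $[m^{-2},1]$. Let $w_i$ be the Lagrange weights such that $\sum w_iP(y_i)=P(0)$ for all polynomials of degree at most $m$. Their signs alternate, so

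$$\sum|w_i|=\cosh\Big(m\log\frac{m+1}{m-1}\Big)\le5 .$$

For small $u,\omega>0$, let the symmetric signed measure $\nu$ put mass $\omega w_i/(2u^2y_i)$ at each of the points $\pm u\sqrt{y_i}$. Then $\int z^2d\nu=\omega$, and all its other moments of orders $1,\dots,2m$ vanish. Moreover,

$$\int z^2d|\nu|\le5\omega,\qquad\|\nu\|\le5m^2\omega/u^2,\qquad\int|z|^rd|\nu|\le5\omega(m/u)^{2-r}.$$

Let $Z_0$ be standard normal. For $\theta\in[0,1]$, consider the following Lévy prices.

- For $\Gamma^V$, the process $\tilde X$ has variance $2-\theta\omega$ and Lévy measure $2|\nu|+\theta\nu$. The process $\tilde Y$ is an independent Brownian motion with variance 2.
- For $\Gamma^C$, both variances are 2 and $c^{12}=-2\theta\omega$. Jumps $(z,z)$ have measure $\nu_\theta=2|\nu|+\theta\nu$, and jumps $(z,-z)$ have measure $2|\nu|-\theta\nu$.

A1 holds if $\omega\le u^{2-r}/m^2$ and $n$ is large. The targets at $\theta=0$ and $\theta=1$ differ by at least $\omega$. If the laws of the data are within $1/2$ in total variation, every estimator errs by at least $\omega/2$ with probability at least $1/4$ under one of them.

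**Step 2: the derivative in $\theta$.** Condition on the ticks. In each asset, split off the initial value, an independent standard Brownian motion, and the noise if it is Gaussian. Transform the observations of each asset linearly so that these parts become a standard normal vector $G$. Call the transformed observations $O$.

A unit jump of $\tilde X$ or $\tilde Y$ at time $t$ shifts $O$ by a vector $a^x(t)$ or $a^y(t)$. These vectors lie in orthogonal subspaces. Put $\kappa^x=|a^x|^2$ and $\kappa^y=|a^y|^2$. For a measurable $\Phi$ with $|\Phi|\le1$, let

$$H(a)=E_\theta\Phi(O+a)=E_\theta[\Phi(O)\mathcal E(a)],\qquad\mathcal E(a)=\exp(\langle a,G\rangle-|a|^2/2),$$

$$\mathcal A(a)=\int\{H(za)-H(0)\}\,\nu(dz)-\frac\omega2\,\partial_a^2H(0).$$

The characteristic exponent of the price is affine in $\theta$. Consequently $\frac d{d\theta}E_\theta\Phi(O)$ equals

$$\int_0^1\mathcal A(a^x)\,dt\qquad\text{or}\qquad\int_0^1\{\mathcal A(a^x+a^y)-\mathcal A(a^x-a^y)\}\,dt, \tag{16}$$

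according to the target. It suffices to bound (16), uniformly in $\Phi$ and $\theta$, by a quantity whose mean over the ticks tends to zero. We split the integral into parts. A part of the form $E[\Phi(O)\,T]$ is bounded by $\|T\|_2$, and we call $T$ its score.

Call $t$ regular if $u^2\kappa^x(t)\le1$ and, for the covariance, also $u^2\kappa^y(t)\le1$. Expand $\mathcal E(za)$ in Hermite polynomials. The term of order $k$ has $L^2$ norm $|za|^k/\sqrt{k!}$, and the terms up to order $2m$ cancel in $\mathcal A(a)$. Regular times therefore contribute at most

$$10\,\omega u^{-2}\sum_{k>2m}2^{k/2}/\sqrt{k!}.$$

This tends to zero whenever $u$ is bounded below by a fixed negative power of $n$, as it will be below.

**Step 3: the bulk of the noise.** Put $\tau=\min(\eta^2,\eta/\sqrt n)$, and suppose that $\tau^{1-r/2}\ge n^{-1/2}$. Take $N(0,\eta^2/m^2)$ noise. Conditioning each error on $|\epsilon|<\eta$ enforces A2 and changes the law of the data by $o(1)$.

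Cover $[0,1]$ by $\lceil1/\tau\rceil$ windows of length $\tau$. A unit step inside a window can be produced by adding a linear ramp to the Brownian motion and shifting each error in the window by at most one. If the window contains $N$ ticks, this gives

$$\kappa(t)\le1/\tau+m^2N/\eta^2 .$$

With probability tending to one, all windows have $N\lesssim1+n\tau$. On that event, $\kappa^x,\kappa^y\lesssim1/\tau$ everywhere. All times are then regular for $u^2=\tau/m^C$, with $C$ large. This gives the lower bound $\tau^{1-r/2}$ up to logarithms, and proves the theorem for $\eta>n^{-1/2}$.

**Step 4: the Brownian terms.** From now on the noise has no Gaussian part, and $G$ consists of the standardized first value and increments. For each asset, $a(t)$ is then a multiple of one coordinate vector. We have $\kappa(t)=1/s$ in a duration of length $s$, $\kappa(t)\le1$ before the first tick, and $\kappa(t)=0$ after the last. Also,

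$$0\le\langle a(t'),a(t)\rangle\le\kappa(t),\qquad\int_0^1\langle a(t'),a(t)\rangle\,dt'\le1,\qquad E\kappa(t)\le1+n. \tag{17}$$

The last bound holds because a duration covering $t$ is a sum of two independent exponential variables.

On a set $S$ of times, the second-derivative terms of (16) have, up to sign, the scores

$$\frac\omega2\int_S(\langle a^x,G\rangle^2-\kappa^x)\,dt\qquad\text{and}\qquad2\omega\int_S\langle a^x,G\rangle\langle a^y,G\rangle\,dt .$$

By (17), their second moments are at most

$$\omega^2\int_S\kappa^x\qquad\text{and}\qquad4\omega^2\min\Big(\int_S\kappa^x,\int_S\kappa^y\Big). \tag{18}$$

Omitting the jumps and the noise, and taking $S=[0,1]$ and $\omega=n^{-1/2}/m$, gives the lower bound $n^{-1/2}$ up to logarithms.

**Step 5: reduction to short durations.** Let $\eta\le n^{-1/2}$, and define $b=R/8$ and $\bar u=b^{1/(2-r)}\le n^{-1/2}$. Step 4 settles the case $b<n^{-1/2}$, and Step 3 then settles the case $\bar u<\eta$. So assume that $b\ge n^{-1/2}$ and $\bar u\ge\eta$.

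Write $N_k=N_k(\bar u)$ and $\gamma=\pi(\bar u)$, with $\gamma_1=\gamma_2=\gamma$ and $\gamma_3=\gamma^2$. The relevant indices are $k=1$ for volatility and $k=2,3$ for covariance. By (5), each of them satisfies at least one of

$$\text{(i)}\quad bN_k\le1,\qquad\qquad\text{(ii)}\quad b^2N_k\le\gamma_k .$$

Take $u=\bar u/m$ and $\omega=b/m^{C_2}$, with $C_2$ a large absolute constant. We show that each remaining part of (16) has mean $\lesssim\sqrt{\omega/b}$. This completes the proof, since the suppressed logarithms do not depend on $C_2$.

Let each error be $\epsilon_i=\sum_zz\,n_i(z)$. The sum is over the $2m+2$ support points of $\nu$, and the $n_i(z)$ are independent Poisson variables with mean $\gamma'=\gamma/(2m+2)$. Conditioning on $\sum_zn_i(z)\le m$ changes the law of the data by $o(1)$. It gives $|\epsilon_i|\le\bar u$ and $P(\epsilon_i\ne0)\le\gamma$, and hence A2. We work with the unconditioned law.

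Call a duration short if its length is below $u^2$. Let $S^x$ and $S^y$ be the unions of the short durations of the two assets. All other times are regular. We have $P(t\in S^x)\le(nu^2)^2$ and

$$E\int_{S^x}\kappa^x\le N_1,\qquad E\int_{S^x}\kappa^y\lesssim N_2,$$

and likewise with the assets exchanged. Both (i) and (ii) imply $b^2N_k\le1$. By (18), the Brownian terms at irregular times thus have mean $\lesssim\omega/b$.

The jump terms remain. They live on $S^x$ for $k=1$, on $S^x\setminus S^y$ and its mirror image for $k=2$, and on $S^x\cap S^y$ for $k=3$. The mirror image is handled in the same way, because $\nu$ is symmetric.

**Step 6: case (i), where few jumps are visible.** For $k=1$ and $k=3$, bound the integrand by $2\|\nu\|$. The resulting means are at most $2\|\nu\|(nu^2)^2\lesssim\omega N_1$ and $2\|\nu\|(nu^2)^4\lesssim\omega N_3$. Under (i), each is $\lesssim\omega/b$.

For $k=2$, let $S=S^x\setminus S^y$. A Gaussian shift by $-2za^y$, followed by the Mecke formula, shows that the jump term on $S$ has the score

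$$\sum_{(t,z)}1_S(t)\,\frac{d\nu}{d\nu_\theta}(z)\,\{1-\mathcal E(-2za^y(t))\}.$$

The sum is over the jumps of the form $(z,z)$, and $|d\nu/d\nu_\theta|\le1$. Note that $E\{1-\mathcal E(a)\}\{1-\mathcal E(a')\}=\exp\langle a,a'\rangle-1$, and that $u^2\kappa^y\le1$ on $S$.

The diagonal part of the second moment is therefore $\lesssim\omega\int_S\kappa^y$. In the off-diagonal part, the linear term vanishes by the symmetry of $\nu$. What is left is

$$\lesssim\omega^2\iint_{S\times S}\langle a^y(t'),a^y(t)\rangle^2\,dt'dt\le\omega^2\int_S\kappa^y .$$

The mean of the second moment over the ticks is thus $\lesssim\omega N_2\le\omega/b$.

**Step 7: case (ii), where outliers hide the jumps.** Here $(n\bar u^2)^k\le b^2N_k\le\gamma_k$. Since $n\bar u^2\le1$, this implies $(n\bar u^2)^2\le\gamma$ for each value of $k$. Hence, for large $n$,

$$\zeta:=nu^2\sqrt{2/\gamma'}\le1/2 .$$

For each asset we construct variables $\Lambda_t(z)$, with mean one, such that multiplication by $\Lambda_t(z)$ has the effect of shifting $O$ by $za(t)$. If $t$ is not in a short duration, take $\Lambda_t(z)=\mathcal E(za(t))$.

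Otherwise $t$ lies in a cluster, that is, a maximal run of $j\ge2$ ticks joined by short durations. Choose the side of $t$ that has at most $j/2$ of these ticks. Let $t'$ be a time just outside the cluster on that side.

If the side is the right one, a jump $z$ at $t$ has the same effect as a jump $z$ at $t'$ together with an error $z$ at each tick on that side. If it is the left one, the errors are $-z$. For a Poisson variable $N$ with mean $\gamma'$ we have $Ef(N+1)=E[f(N)N/\gamma']$. We may therefore take

$$\Lambda_t(z)=\mathcal E(za(t'))\prod_{i\text{ on that side}}\frac{n_i(\pm z)}{\gamma'},\qquad\text{so that}\qquad E\Lambda_t(z)^2\le3(2/\gamma')^{j/2}.$$

These variables are independent for clusters that are neither equal nor consecutive. They are also independent between the assets.

The mean number of clusters with $j$ ticks is at most $n(nu^2)^{j-1}$, and each has length at most $ju^2$. A fixed time lies in such a cluster with probability at most $j(nu^2)^j$. Given the ticks, let

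$$C^x(t,t')=\max_{z,z'}|\operatorname{Cov}(\Lambda^x_t(z),\Lambda^x_{t'}(z'))|,$$

and define $C^y$ likewise. Averaging over the ticks gives

$$E\iint_{S^x\times S^x}C^x\lesssim\sum_{j\ge2}n(nu^2)^{j-1}j^2u^4(2/\gamma')^{j/2}=u^2\sum_{j\ge2}j^2\zeta^j\lesssim u^2\zeta^2, \tag{19}$$

$$E[C^y(t,t)1\{t\in S^y\}]\lesssim\zeta^2,\qquad E[C^y(t,t)1\{t\notin S^y\}]\lesssim u^2E\kappa^y(t)\lesssim nu^2. \tag{20}$$

For $k=1$, the jump term has the score $\int_{S^x}\int\{\Lambda^x_t(z)-1\}\,\nu(dz)\,dt$. By (19), its mean square is

$$\lesssim\|\nu\|^2u^2\zeta^2\lesssim\omega^2N_1/\gamma .$$

For $k=2,3$, let $S$ be $S^x\setminus S^y$ or $S^x\cap S^y$, respectively. The jump term has the score

$$\int_S\int\{\Lambda^x_t(z)-1\}\{\Lambda^y_t(z)-\Lambda^y_t(-z)\}\,\nu(dz)\,dt,$$

where subtracting one changes nothing because $\nu$ is symmetric. Given the ticks, its second moment is at most $4\|\nu\|^2\iint_{S\times S}C^xC^y$.

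Use $2C^y(t,t')\le C^y(t,t)+C^y(t',t')$. Then average over the ticks of $Y$ by (20), and over those of $X$ by (19). The results for $k=2$ and $k=3$ are

$$\lesssim\|\nu\|^2u^2\zeta^2\cdot nu^2\lesssim\omega^2N_2/\gamma\qquad\text{and}\qquad\lesssim\|\nu\|^2u^2\zeta^4\lesssim\omega^2N_3/\gamma^2 .$$

In all three cases the mean square is $\lesssim\omega^2N_k/\gamma_k\le(\omega/b)^2$, by (ii).

For $C_2$ large, the total variation distance between the two hypotheses therefore tends to zero. Their targets differ by at least $\omega=R/(8m^{C_2})$, which proves the theorem. ∎
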